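\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assm}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lp}{\mathcal{L}_\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tX}{\widetilde X}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Strong law, fluctuations and large deviations for supercritical
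Hawkes processes with long-range interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear Hawkes processes $(Z^i)_{i\in\Z^d}$ with bounded baseline
intensities and interactions decaying like $|i-j|^{-d-\alpha}$, for any
$\alpha>0$. We give necessary and sufficient conditions for
$e^{-\theta t}Z^i_t$ to converge in probability to a positive constant, and
show that the convergence then holds almost surely and in every
$\mathbb L^q$, $q<\infty$. This strengthens an $\mathbb L^1$ theorem of
Belmabrouk. The limit does not depend on $\alpha$, but the deviations from it
do. Let $V_t$ be of order $t^{d/\alpha}$, $(t\log t)^{d/2}$ or $t^{d/2}$
according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. If the baselines have a
positive spatial average and the memory kernel has a finite Laplace transform
somewhere below the Malthusian parameter $\theta$, we prove a functional
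central limit theorem at scale $V_t^{-1/2}$ around the mean, a law of the
iterated logarithm, and a full large deviation principle at speed $V_t$. If
the spatial average is moreover uniform, the strong law holds uniformly on
balls of radius $e^{o(V_t)}$ and fails to do so on balls of radius $e^{cV_t}$,
$c>0$, where we identify the limits of the maximum and of the minimum.
\end{abstract}

\section{Introduction}

A Hawkes process \cite{Hawkes} is a point process in which each event raises
the rate of later events. It is a standard model for aftershocks, neuronal
spike trains and financial order flows; see the references in \cite{DFH}. To
describe a network, one attaches a counting process $Z^i$ to each site $i$ and
lets the sites excite one another. In the linear model on $\Z^d$, the
stochastic intensity of $Z^i$ is
\begin{equation}\label{intensity}
\lambda^i_t=\mu_i+\sum_{j\in\Z^d}a(i-j)\int_0^{t-}\varphi(t-s)\,dZ^j_s .
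\end{equation}
Here $\mu_i$ is the baseline intensity, $\varphi$ is the memory kernel, and the
probability distribution $a$ describes the range of the interaction.

Long-time behavior has been studied for several geometries. Finite subcritical
networks satisfy a strong law and a functional central limit theorem
\cite{BDHM}. Delattre, Fournier and Hoffmann \cite{DFH} constructed the process
on countable graphs and proved laws of large numbers for mean-field and
nearest-neighbor interactions. Inhomogeneous random graphs are treated in
\cite{AN}. Gao, Wang and Zhu \cite{GWZ} recently obtained fluctuations and
large deviations for critical and nearly critical space--time processes in a
high-density limit without immigration.

The work closest to ours is that of Belmabrouk \cite{Bel}, where $d=1$ and
$a(j)\propto|j|^{-1-\alpha}$. Suppose that
$\int_0^\infty e^{-\theta t}\varphi(t)dt=1$ for some $\theta>0$, that
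$\varphi(t)\le Ce^{\kappa t}$ for some $\kappa<\theta$, and that the $\mu_i$ are
bounded and have a spatial average $\bar\mu$. Theorem~2.3 of \cite{Bel} states
that, for each fixed $i$,
\begin{equation}\label{known}
e^{-\theta t}Z^i_t\longrightarrow\frac{\bar\mu}{\theta^2\bar m}
\quad\text{in }\mathbb L^1,\qquad
\bar m=\int_0^\infty te^{-\theta t}\varphi(t)\,dt .
\end{equation}
No rate is given, and the limit is the one found in \cite{DFH} for nearest
neighbors. Accordingly, \cite[Remark 2.4]{Bel} concludes that the range of the
interaction is not seen in the supercritical regime.

In this paper we determine exactly when \eqref{known} holds with a positive
limit, and we show that the range governs the deviations from that limit. We
work in any dimension, with bounded baselines and any $\alpha>0$. The
nearest-neighbor model is also covered. Let $V_t$ be the volume over which a
random walk with step law $a$ spreads in time $t$. For the model of \cite{Bel}
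with $\alpha<2$, it is of order $t^{1/\alpha}$.
\begin{itemize}
\item The process $e^{-\theta t}Z^i_t$ has a positive constant limit in
probability if and only if $\int e^{-\theta t}\varphi=1$, $\bar m<\infty$, and
$\bar\mu$ exists and is positive. The convergence is then almost sure and holds
in all $\mathbb L^q$, $q<\infty$ (Theorem~\ref{thm:lln}).
\item Assume in addition that $\int e^{-\kappa t}\varphi<\infty$ for some
$\kappa<\theta$, which is weaker than the pointwise bound of \cite{Bel}. Then
the fluctuations around the mean have exact order $V_t^{-1/2}$. They obey a
functional central limit theorem and a law of the iterated logarithm, with
explicit constants (Theorem~\ref{thm:clt}).
\item Under the same assumptions, $e^{-\theta t}Z^i_t$ satisfies a full large
deviation principle at speed $V_t$ (Theorem~\ref{thm:ldp}).
\item If, further, the average $\bar\mu$ is uniform in space, the strong law
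holds simultaneously at all sites of a ball of radius $e^{o(V_t)}$. On balls of
radius $e^{cV_t}$ it is replaced by an Erd\H os--R\'enyi law
(Theorem~\ref{thm:er}).
\end{itemize}
We also prove strong laws in the subcritical and critical regimes
(Theorem~\ref{thm:sub}).

The proofs start from the cluster representation of Hawkes and Oakes \cite{HO}
and its log-Laplace equation. This route to exponential moments is classical;
see \cite{BT,Leb} for subcritical processes and \cite{GWZ} near criticality.
Our main tool is a stability estimate for that equation
(Lemma~\ref{lem:stab}). It is uniform in the time horizon, despite the
exponential growth, and it applies around approximate solutions of any size. As
in \cite{Bel}, the spatial input is the stable local limit theorem.

Some of the results have relatives in other settings. Laws of large numbers and
Gaussian limits for spatially homogeneous supercritical branching diffusions go
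back to Dawson and Ivanoff \cite{DI} and Gorostiza \cite{Gor}. For a general
branching process with one ancestor, \cite{IKM} gives a central limit theorem
and a law of the iterated logarithm around a random limit, at an exponentially
small scale. The necessity of $\bar\mu$ is an analogue of the
Repnikov--Eidelman criterion for the heat equation \cite{RE}, and
Theorem~\ref{thm:er} is modeled on \cite{ER}.

Section~\ref{sec:main} contains the model and the statements, and
Section~\ref{sec:proofs} the proofs. Facts on stable laws are collected in
Appendix~\ref{app:A}, and renewal and branching lemmas in
Appendix~\ref{app:B}.

\section{Main results}\label{sec:main}

Let $d\ge1$, let $|\cdot|$ be the Euclidean norm, and fix
$\alpha\in(0,\infty]$. Define a probability distribution on $\Z^d$ by
\[
a(j)=\frac{c(\alpha)}{|j|^{d+\alpha}}\one_{\{j\ne0\}}\quad(\alpha<\infty),
\qquad a(j)=\frac{\one_{\{|j|\le1\}}}{2d+1}\quad(\alpha=\infty).
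\]
The case $\alpha=\infty$ is the lattice model of \cite{DFH}. Write $a_n$ for the
$n$-th convolution power of $a$. The following assumption is in force
throughout.

\begin{assm}\label{hyp}
The kernel $\varphi:[0,\infty)\to[0,\infty)$ is locally integrable, and the
family $\mu=(\mu_i)_{i\in\Z^d}$ is non-negative and bounded.
\end{assm}

There is then a process $Z$ with intensities \eqref{intensity} and
$\sup_i\E Z^i_t<\infty$ for all $t$. It is unique in law
\cite[Proposition 3, Remark 5, Theorem 6]{DFH}, and it has the following
cluster construction \cite{HO}. Immigrants arrive at each site $j$ as a Poisson
process of rate $\mu_j$. Independently of everything else, a point $(s,j)$ has
children $(s+r,j+k)$, where the pairs $(r,k)$ form a Poisson process of
intensity $\varphi(r)a(k)\,dr$. The variable $Z^i_t$ counts all points in
$[0,t]\times\{i\}$. The \emph{cluster} of a point consists of that point and
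all its descendants.

Let $\av(\mu;i,r)$ be the average of $\mu_j$ over $\{j:|j-i|\le r\}$, and set
\[
\bar\mu=\lim_{r\to\infty}\av(\mu;0,r)
\]
when the limit exists. Since $\mu$ is bounded, the choice of center is
irrelevant. We call the average \emph{uniform} if
$\sup_i|\av(\mu;i,r)-\bar\mu|\to0$. This is the case for constant or periodic
$\mu$.

\subsection{Subcritical and critical regimes}

Put
\[
I=\int_0^\infty\varphi(t)\,dt,\qquad \Phi_0=1,\qquad
\Phi_n(t)=\int_0^t\varphi^{*n}(s)\,ds,\qquad \rho_t=\sum_{n\ge0}\Phi_n(t).
\]

\begin{theorem}\label{thm:sub}
For each $i$, the following limits hold almost surely and in $\mathbb L^2$.
\begin{itemize}
\item[(i)] If $I<1$, then $Z^i_t/t\to\sum_{n\ge0}I^n(a_n*\mu)_i$.
\item[(ii)] If $I=1$ and $\bar\mu$ exists, then
$Z^i_t/\int_0^t\rho_s\,ds\to\bar\mu$. In particular, if
$m_1=\int_0^\infty s\varphi(s)ds<\infty$, then $Z^i_t/t^2\to\bar\mu/(2m_1)$.
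\end{itemize}
\end{theorem}

For $d=1$, the $\mathbb L^1$ version of (i) is \cite[Theorem 2.2]{Bel}. The case
$I=1$ is not considered there.

\subsection{Supercritical regime}

Let $\Lp(\kappa)=\int_0^\infty e^{-\kappa t}\varphi(t)dt\in[0,\infty]$. For
$\theta>0$, define $\bar m$ as in \eqref{known} and consider the conditions
\begin{itemize}
\item[(H1)] $\Lp(\theta)=1$ and $\bar m<\infty$;
\item[(H2)] $\Lp(\theta)=1$ and $\Lp(\kappa)<\infty$ for some $\kappa<\theta$.
\end{itemize}
The hypotheses of \cite[Theorem 2.3]{Bel} imply (H2), and (H2) implies (H1).
Every integrable kernel with $I>1$, bounded or not, satisfies (H2) for some
$\theta$. The kernel $2e^{\theta t}(1+t)^{-3}$ satisfies (H1) but not (H2). Set
\[
X^i_t=e^{-\theta t}Z^i_t,\qquad \tX^i_t=X^i_t-\E X^i_t .
\]

\begin{theorem}\label{thm:lln}
Let $\theta,\ell\in(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(a)] For some $i$, $X^i_t\to\ell$ in probability.
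\item[(b)] For every $i$, $X^i_t\to\ell$ almost surely and in $\mathbb L^q$ for
all $q<\infty$.
\item[(c)] Condition {\rm(H1)} holds, $\bar\mu$ exists, and
$\ell=\bar\mu/(\theta^2\bar m)$.
\end{itemize}
The implication {\rm(c)}$\Rightarrow${\rm(b)} also holds for $\ell=0$. Under
{\rm(H1)} alone, $\tX^i_t\to0$ almost surely and in $\mathbb L^q$ for all
$q<\infty$.
\end{theorem}

In the next three theorems, $\ell=\bar\mu/(\theta^2\bar m)$. Let
$\beta=\min(\alpha,2)$ and
\[
b_t=\begin{cases}(1+t)^{1/\alpha}&\text{if }\alpha<2,\\
\sqrt{(1+t)\log(e+t)}&\text{if }\alpha=2,\\
\sqrt{1+t}&\text{if }\alpha>2,\end{cases}
\qquad V_t=b_t^d .
\]
There is a constant $D>0$ such that $n(1-\hat a(\xi/b_n))\to D|\xi|^\beta$ for
all $\xi\in\R^d$, where $\hat a$ is the characteristic function of $a$. Let
$p_\tau$ be the density on $\R^d$ with characteristic function
$e^{-\tau D|\xi|^\beta}$, and set
\[
p=p_{1/\bar m},\qquad w=\frac1{\theta\bar m},\qquad
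\sigma^2=\frac{\bar\mu}{2\theta^3\bar m^2(1-\Lp(2\theta))},\qquad
\varsigma^2=\sigma^2\int_{\R^d}p(x)^2dx .
\]

\begin{theorem}\label{thm:clt}
Assume {\rm(H2)} and that $\bar\mu$ exists and is positive. Fix $i\in\Z^d$.
\begin{itemize}
\item[(i)] As $t\to\infty$, the process $(\sqrt{V_t}\,\tX^i_{\tau t})_{\tau>0}$
converges in law, in the Skorokhod space on $(0,\infty)$, to a continuous
centered Gaussian process with covariance
\[
\sigma^2p_{(\tau+\tau')/\bar m}(0)
=\varsigma^2\Big(\frac{2}{\tau+\tau'}\Big)^{d/\beta}.
\]
Moreover, $\E|\tX^i_t|\sim\varsigma\sqrt{2/(\pi V_t)}$.
\item[(ii)] Almost surely,
\[
\limsup_{t\to\infty}\sqrt{\frac{V_t}{2\log\log t}}\;\tX^i_t=\varsigma,\qquad
\liminf_{t\to\infty}\sqrt{\frac{V_t}{2\log\log t}}\;\tX^i_t=-\varsigma .
\]
\item[(iii)] If the average is uniform, the finite-dimensional distributions of
the field $(\sqrt{V_t}\,\tX^{\lfloor b_tx\rfloor}_{\tau t})_{\tau>0,\,x\in\R^d}$
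converge to those of $\sigma\int p_{\tau/\bar m}(x-y)\,\mathcal W(dy)$, where
$\mathcal W$ is a white noise on $\R^d$.
\end{itemize}
If $\mu$ is constant, $\tX$ may be replaced by $X-\ell$ throughout.
\end{theorem}

The field in (iii) solves the (fractional) heat equation with white noise as
initial condition. Thus the randomness is created at times of order one and is
afterwards only averaged in space.

To state the large deviation principle, let $\Pi_n$ be the set of birth times
in generation $n$ of a cluster rooted at time $0$. Let $W$ be the limit of the
additive martingale $W_n=w\sum_{s\in\Pi_n}e^{-\theta s}$ of Biggins
\cite{Big}. Define
\begin{equation}\label{Lambda}
\Lambda(z)=\bar\mu\int_{\R^d}\int_0^\infty
\Big(\E\,e^{ze^{-\theta s}p(x)W}-1\Big)\,ds\,dx,\qquad
J(y)=\sup_{z\in\R}\big(zy-\Lambda(z)\big).
\end{equation}

\begin{theorem}\label{thm:ldp}
Assume {\rm(H2)} and that $\bar\mu$ exists and is positive. For each $i$ and
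every Borel set $B\subset\R$,
\[
-\inf_{B^\circ}J\le\liminf_{t\to\infty}\frac{\log\Pb(X^i_t\in B)}{V_t}
\le\limsup_{t\to\infty}\frac{\log\Pb(X^i_t\in B)}{V_t}\le-\inf_{\overline B}J .
\]
The function $J$ is infinite on $(-\infty,0]$. On $(0,\infty)$ it is finite and
convex, vanishes only at $\ell$, and tends to infinity at both ends.
\end{theorem}

For $\zeta\in(0,\infty)$, let $y_-(\zeta)<\ell<y_+(\zeta)$ be the two solutions
of $J(y)=\zeta$. Put $y_\pm(0)=\ell$, $y_-(\infty)=0$ and $y_+(\infty)=\infty$.

\begin{theorem}\label{thm:er}
Assume {\rm(H2)} and that $\mu$ has a uniform average $\bar\mu>0$. Let
$N_t\ge1$ be non-decreasing, with $d\log N_t/V_t\to\zeta\in[0,\infty]$. Then,
almost surely,
\[
\min_{|i|\le N_t}X^i_t\longrightarrow y_-(\zeta),\qquad
\max_{|i|\le N_t}X^i_t\longrightarrow y_+(\zeta).
\]
In particular, $\max_{|i|\le N_t}|X^i_t-\ell|\to0$ if and only if $\zeta=0$.
\end{theorem}

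\begin{remark}
Take $d=1$ and constant $\mu>0$, under (H2). For $\alpha<2$, the error in
\eqref{known} has exact order $t^{-1/(2\alpha)}$, and the critical radius for
uniform convergence is $\exp(ct^{1/\alpha})$. For $\alpha>2$, these become
$t^{-1/4}$ and $\exp(c\sqrt t)$. Long-range interactions therefore synchronize
the network faster and over larger distances, although they leave the limit
unchanged.
\end{remark}

\begin{remark}\label{rem:yule}
Let $\varphi\equiv\theta$. Equation \eqref{psi} below shows that
$\psi(z)=\log\E e^{zW}$ solves $z\psi'=e^\psi-1$ with $\psi'(0)=1$. Hence
$\psi(z)=-\log(1-z)$ and
\[
\Lambda(z)=-\frac{\bar\mu}{\theta}\int_{\R^d}\log(1-zp(x))\,dx,\qquad z<1/p(0).
\]
Since $p(0)-p(x)$ is of order $|x|^2$ near $0$, the derivative $\Lambda'$ stays
bounded as $z\uparrow1/p(0)$ exactly when $d\ge3$. In that case $J$ is affine
for large $y$, and the G\"artner--Ellis theorem alone does not give the lower
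bound in Theorem~\ref{thm:ldp}.
\end{remark}

\section{Proofs}\label{sec:proofs}

The letters $C,c$ denote positive constants that may change from line to line,
and $\|\cdot\|_q$ is the norm of $\ell^q(\Z^d)$. Statements about one site are
proved for $i=0$, and we drop the superscript.

\subsection{Exponential moments}

For a function $F$ on $[0,\infty)\times\Z^d$, set
\[
KF(s,j)=\sum_ka(k)\int_0^\infty\varphi(r)F(s+r,j+k)\,dr,\qquad
G=\sum_{n\ge0}K^n,\qquad Q=\sum_{n\ge1}K^n,
\]
and $\langle\mu,F\rangle=\sum_j\mu_j\int_0^\infty F(s,j)\,ds$. For all
$\kappa>0$ we have
$\Phi_n(T)\le e^{\kappa T}(\int_0^Te^{-\kappa s}\varphi(s)ds)^n$. Therefore
\begin{equation}\label{entire}
\sum_nL^n\Phi_n(T)<\infty\qquad\text{for all }L,T>0 .
\end{equation}

A \emph{test function} is a bounded Borel function $h$ that vanishes outside
$[0,T]\times S$, for some $T<\infty$ and some finite set $S$. Let $Z(h)$ be the
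sum of $h$ over all points of the process, and let
$\widetilde Z(h)=Z(h)-\E Z(h)$. Let $\mathcal C_{s,j}(h)$ be the sum of $h$ over
a cluster rooted at $(s,j)$. Then $\E\,\mathcal C_{s,j}(h)=Gh(s,j)$ and
$\E Z(h)=\langle\mu,Gh\rangle$. The exponential formula for Poisson processes
shows that $u(s,j)=\log\E\exp\mathcal C_{s,j}(h)$ satisfies
\begin{equation}\label{loglaplace}
u=h+K(e^u-1),\qquad \log\E e^{Z(h)}=\langle\mu,e^u-1\rangle ,
\end{equation}
where the value $+\infty$ is allowed for the moment.

Fix $\gamma>0$ with $\Lp(2\gamma)<1$, and put
\[
\nn F_q=\sup_{s\ge0}e^{\gamma s}\|F(s,\cdot)\|_q,\qquad
c_k=\frac{\Lp(k\gamma)}{1-\Lp(k\gamma)}\quad(k\ge2),\qquad \chi(x)=e^x-1-x .
\]
Note that $c_k\to0$. By Minkowski's inequality, for $k\ge2$,
\begin{equation}\label{Qbound}
\sup_se^{k\gamma s}\|QF(s,\cdot)\|_q\le c_k\sup_se^{k\gamma s}\|F(s,\cdot)\|_q .
\end{equation}
With $k=2$ and $q=1$ or $q=\infty$, this gives
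\begin{equation}\label{bilinear}
|\langle\mu,G(FF')\rangle|\le C\min\big(\|\mu\|_\infty\nn F_2\nn{F'}_2,\
\|\mu\|_1\nn F_\infty\nn{F'}_\infty\big).
\end{equation}

\begin{lemma}\label{lem:stab}
For each $M\ge0$ there is $C_M<\infty$, depending only on $M,\varphi,\gamma$,
with the following property. Let $h$ be a test function and let $U$ be a Borel
function with $\nn U_\infty\le M$. Set
\[
\mathcal E=Gh+Q\chi(U)-U .
\]
If $\nn{\mathcal E}_\infty\le1/C_M$, then $u$ is bounded, $u=Gh+Q\chi(u)$, and
\[
\nn{u-U}_q\le C_M\nn{\mathcal E}_q\qquad\text{for all }q\in[1,\infty].
\]
\end{lemma}

\begin{proof}
Let $L=(M+1)e^{M+1}$ and $\mathcal TF=L\,Q(e^{-\gamma s}F)$. Each application of
$\mathcal T$ gains a factor $e^{-\gamma s}$, so \eqref{Qbound} gives
$\nn{\mathcal T^nF}_q\le L^nc_2\cdots c_{n+1}\nn F_q$. Since $c_k\to0$,
\[
C_M=1+\sum_{n\ge1}L^nc_2\cdots c_{n+1}<\infty .
\]
On the interval $|x|\le(M+1)e^{-\gamma s}$ we have
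$|\chi'(x)|\le Le^{-\gamma s}$. Define
\[
y_0=0,\qquad y_{n+1}=\mathcal E+Q\big(\chi(U+y_n)-\chi(U)\big).
\]
By induction, $\nn{y_n}_\infty\le C_M\nn{\mathcal E}_\infty\le1$ and
$|y_{n+1}-y_n|\le\mathcal T^n|\mathcal E|$. So $y_n$ converges to some $y$ with
$\nn y_q\le C_M\nn{\mathcal E}_q$ for all $q$, and $v=U+y$ solves
$v=Gh+Q\chi(v)$. It remains to show that $u=v$.

Let $h$ vanish for $s>T$. Then so does $Gh$. The operator $Q$ only involves
later times, so $v'=|v|\one_{\{s>T\}}$ satisfies $v'\le\mathcal Tv'$. Iterating
gives $v'=0$. Applying $\mathrm{Id}-K$ to the equation for $v$ now yields
$v=h+K(e^v-1)$.

In a cluster rooted at $(s,j)$, let $\mathcal G_n$ be the $n$-th generation. By
the last identity and the exponential formula,
\[
\exp\Big(\sum_{k<n}\sum_{x\in\mathcal G_k}h(x)+\sum_{x\in\mathcal G_n}v(x)\Big),
\qquad n\ge0,
\]
is a martingale starting from $e^{v(s,j)}$. The cluster has finitely many points
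before time $T$, because $\rho_T<\infty$. Hence the martingale converges almost
surely to $\exp\mathcal C_{s,j}(h)$, and Fatou's lemma gives $u\le v$. Jensen's
inequality gives $u\ge Gh$. Thus $u$ and $v$ are bounded, vanish for $s>T$, and
solve the same equation. It follows that $|u-v|\le CK|u-v|$, and so
$\sup|u-v|\le C^n\Phi_n(T)\sup|u-v|$ for all $n$. By \eqref{entire}, $u=v$.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $h$ be a test function and $H=Gh$. Then
$\Var Z(h)=\langle\mu,G(H^2)\rangle$. There are constants $\eps_0,C,c>0$,
depending only on $\varphi$, $\gamma$ and an upper bound for $\|\mu\|_\infty$,
such that
\begin{equation}\label{cumulant}
\Big|\log\E e^{\widetilde Z(h)}-\tfrac12\Var Z(h)\Big|
\le C\nn H_\infty\nn H_2^2\qquad\text{if }\nn H_\infty\le\eps_0,
\end{equation}
and, for every test function $h\ne0$ and every $y>0$,
\begin{equation}\label{bernstein}
\Pb\big(|\widetilde Z(h)|>y\big)\le
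2\exp\Big(-c\min\Big(\frac{y^2}{\nn H_2^2},\frac y{\nn H_\infty}\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:stab} with $U=0$ and $\eps_0=1/C_0$. We get $|u|\le1$ and
$\nn u_q\le C_0\nn H_q$. Since $u-H=Q\chi(u)$ and $|\chi(u)|\le u^2$,
\eqref{Qbound} gives $\nn{u-H}_2\le C\nn H_\infty\nn H_2$. Next,
$e^u-1=H+G\chi(u)$, so that
\[
\log\E e^{\widetilde Z(h)}=\langle\mu,G\chi(u)\rangle .
\]
We have $|\chi(u)-H^2/2|\le|u|^3+|u-H||u+H|$. By \eqref{bilinear}, this proves
\eqref{cumulant} with $\langle\mu,G(H^2)\rangle$ in place of the variance.
Replacing $h$ by $zh$ and letting $z\to0$ identifies that quantity with the
variance. Finally, $\log\E e^{z\widetilde Z(h)}\le Cz^2\nn H_2^2$ for
$|z|\le\eps_0/\nn H_\infty$, and Chernoff's bound gives \eqref{bernstein}.
\end{proof}

\subsection{The mean response}

Under (H1) we take $\gamma=3\theta/4$, so that $\Lp(2\gamma)<1$. Put
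\[
R_t=\sum_{n\ge0}\Phi_n(t)a_n,\qquad \omega_n(t)=e^{-\theta t}\Phi_n(t),\qquad
g_t=e^{-\theta t}R_t=\sum_{n\ge0}\omega_n(t)a_n,
\]
with $R_t=g_t=0$ for $t<0$. We have $X_t=Z(h_t)$ for
$h_t=e^{-\theta t}\one_{[0,t]\times\{0\}}$, and
\[
H_t(s,j):=Gh_t(s,j)=e^{-\theta s}g_{t-s}(j).
\]
Let $n(t)=\lfloor t/\bar m\rfloor$ and
$\bar H_t(s,j)=we^{-\theta s}a_{n(t)}(j)$.

\begin{lemma}\label{lem:lin}
Let $1\le t\le t'\le2t$.
\begin{itemize}
\item[(i)] Under {\rm(H1)}, $\nn{H_t}_1\le C$, $\nn{H_t}_\infty\le Ct^{-1/5}$,
and $\nn{H_t-\bar H_t}_1\to0$.
\item[(ii)] Under {\rm(H2)}, for $q\in\{2,\infty\}$, we have
$\nn{H_t}_q\le CV_t^{1/q-1}$ and
\[
\nn{H_{t'}-H_t}_q\le CV_t^{1/q-1}\Big(\frac{t'-t}t+t^{-1/3}\Big).
\]
\item[(iii)] For every $\tau>0$,
\[
\nn{H_{\tau t}-we^{-\theta s}V_t^{-1}p_{\tau/\bar m}(j/b_t)}_q=o(V_t^{1/q-1}).
\]
This holds for $q=1$ under {\rm(H1)}, and for $q\in\{1,2,\infty\}$ under
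{\rm(H2)}.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ren}, $\|g_t\|_1$ is bounded and tends to $w$. Thus
$\nn{H_t}_1\le C$. The times $s>\sqrt t$ contribute $O(e^{-\theta\sqrt t/4})$ to
all the norms in the statement, so it suffices to estimate $g_{t-s}$ for
$s\le\sqrt t$.

(i) By \eqref{anorm}, $\|a_n\|_\infty\le C(1+n)^{-1/2}$. Split the sum defining
$g_t$ at $N=t^{2/5}$. Lemma~\ref{lem:ren}(ii) gives
\[
\|g_t\|_\infty\le C\big(Ne^{-\theta t/2}+N^2/t+N^{-1/2}\big)\le Ct^{-1/5}.
\]
By \eqref{llt}, $\|a_n-a_{n(t)}\|_1\to0$ whenever $n\bar m/t\to1$. By
Lemma~\ref{lem:ren}(ii), the weights $\omega_n(t-s)$ concentrate on such $n$,
uniformly in $s\le\sqrt t$. Hence $\|g_{t-s}-wa_{n(t)}\|_1\to0$ uniformly in
$s\le\sqrt t$.

(ii) By Lemma~\ref{lem:ren}(iii), up to errors $O(e^{-ct^{1/3}})$, the weights
$\omega_n(t-s)$ have total mass $w$ and are carried by
$|n-n(t)|\le Ct^{2/3}$. For these $n$ and large $t$, \eqref{adiff} gives
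$\|a_n-a_{n(t)}\|_q\le Ct^{-1/3}V_t^{1/q-1}$. Therefore
\begin{equation}\label{HHbar}
\nn{H_t-\bar H_t}_q\le Ct^{-1/3}V_t^{1/q-1}.
\end{equation}
Both claims follow by applying \eqref{anorm} and \eqref{adiff} to $\bar H$.

(iii) Combine (i) or \eqref{HHbar} with \eqref{llt}.
\end{proof}

We record one more estimate under (H1). Since $\rho_s\le Ce^{\theta s}$, the
function $\E X_t=e^{-\theta t}\int_0^t\sum_j\mu_jR_s(j)\,ds$ is bounded and
Lipschitz. Since $Z$ is non-decreasing, for $t_1\le t\le t_2$ with
$\Delta=t_2-t_1\le1$ we obtain
\begin{equation}\label{interp}
\tX_{t_1}-C\Delta(1+|\tX_{t_1}|)\le\tX_t\le\tX_{t_2}+C\Delta(1+|\tX_{t_2}|).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lln}}

\emph{Sufficiency.} Assume (H1). By Lemma~\ref{lem:lin}(i),
$\nn{H_t}_2^2\le\nn{H_t}_1\nn{H_t}_\infty\le Ct^{-1/5}$. Then
\eqref{bernstein} gives
\[
\Pb(|\tX_t|>y)\le2\exp\big(-ct^{1/5}\min(y,y^2)\big),\qquad t\ge1,\ y>0 .
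\]
So $\tX_t\to0$ in every $\mathbb L^q$, $q<\infty$, and almost surely along
$\delta\mathbb N$ for each $\delta>0$. By \eqref{interp}, with $\delta\to0$
along a sequence, $\tX_t\to0$ almost surely. Lemma~\ref{lem:lin}(iii) with
$q=1$ gives
\begin{equation}\label{mean}
\E X_t=\langle\mu,H_t\rangle=\frac w\theta\,V_t^{-1}\sum_j\mu_jp(j/b_t)+o(1).
\end{equation}
If $\bar\mu$ exists, this tends to $w\bar\mu/\theta=\bar\mu/(\theta^2\bar m)$ by
Lemma~\ref{lem:av}(i). This proves (c)$\Rightarrow$(b), including for $\ell=0$,
and the last assertion of the theorem. The implication (b)$\Rightarrow$(a) is
trivial.

\smallskip
\emph{Necessity of} (H1). Assume (a). Since $\ell>0$, some $\mu_k$ is positive.
Suppose first that $\Lp(\theta)>1$. For large $T$, the kernel
$\varphi\one_{[0,T]}$ satisfies (H2) with a parameter $\theta'>\theta$. Let $Z'$
be the process with this kernel and with baseline $\mu_k\one_{\{k\}}$. By the
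cluster construction we may assume $Z'\le Z$. Lemma~\ref{lem:lin}(iii) with
$q=\infty$ shows that $V_te^{-\theta't}\E Z'_t$ has a positive limit.
Lemma~\ref{lem:bern}, the second bound in \eqref{bilinear} and
Lemma~\ref{lem:lin}(ii) show that $\Var(V_te^{-\theta't}Z'_t)$ is bounded. By
the Paley--Zygmund inequality, $\Pb(Z_t\ge ce^{\theta't}/V_t)\ge c$ for large
$t$. This contradicts (a).

Suppose next that $\Lp(\theta)\le1$ and that (H1) fails. By
Lemma~\ref{lem:ren}(i), $e^{-\theta t}\rho_t$ is bounded and tends to $0$. Hence
$\E X_t\le\|\mu\|_\infty e^{-\theta t}\int_0^t\rho_s\,ds\to0$, which again
contradicts (a). So (H1) holds.

\smallskip
\emph{Necessity of $\bar\mu$.} We now know that $\tX_t\to0$, so
$\E X_t\to\ell$. By \eqref{mean},
$r^{-d}\sum_j\mu_jp(j/r)\to\theta\ell/w$ as $r\to\infty$. Write
$p(x)=\tilde p(|x|)$, let $v_d$ be the volume of the unit ball, and set
\[
B(r)=\frac{\one_{\{r\ge1\}}}{v_dr^d}\sum_{|j|\le r}\mu_j,\qquad
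k(\varrho)=-v_d\varrho^d\,\tilde p'(\varrho).
\]
Then $k$ is a probability density on $(0,\infty)$. From
$p(j/r)=-\int_0^\infty\one_{\{|j|\le r\varrho\}}\tilde p'(\varrho)\,d\varrho$ we
get
\[
\int_0^\infty B(r\varrho)k(\varrho)\,d\varrho
=r^{-d}\sum_j\mu_jp(j/r)+O(r^{-d})\longrightarrow\frac{\theta\ell}w .
\]
Integration by parts and \eqref{mellin} give, for every real $\xi$,
\[
\int_0^\infty\varrho^{\mathrm i\xi}k(\varrho)\,d\varrho
=\Big(1+\frac{\mathrm i\xi}d\Big)\int_{\R^d}|x|^{\mathrm i\xi}p(x)\,dx\ne0 .
\]
The function $B$ is bounded. It is also slowly oscillating:
$B(r')-B(r)\to0$ when $r\to\infty$ and $r'/r\to1$. The Wiener--Pitt theorem
\cite[\S4.8]{BGT} states that if the Mellin transform of a probability density
$k$ has no zero on the imaginary axis, and $B$ is bounded and slowly
oscillating, then $\int B(r\varrho)k(\varrho)d\varrho\to l$ implies
$B(r)\to l$. Thus $\bar\mu$ exists and equals
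$\theta\ell/w=\theta^2\bar m\,\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

We first control the oscillations in time. For $\delta\in(0,1]$, let
\[
\Omega_t(\delta)=\sqrt{V_t}\sup_{t\le t'\le(1+\delta)t}|\tX_{t'}-\tX_t| .
\]

\begin{lemma}\label{lem:chain}
Under {\rm(H2)} there is a constant $C_1$ such that, for each $\delta\in(0,1]$,
all $t\ge t_0(\delta)$ and all $1\le y\le\log t$,
\[
\Pb\big(\Omega_t(\delta)>C_1\delta y\big)\le C_1e^{-y^2}.
\]
\end{lemma}

\begin{proof}
Let $t\le t_1<t_2\le2t$ and $\eta=(t_2-t_1)/t+t^{-1/3}$. By \eqref{bernstein}
and Lemma~\ref{lem:lin}(ii), there is a constant $C$ such that
\begin{equation}\label{incr}
\Pb\big(\sqrt{V_t}\,|\tX_{t_2}-\tX_{t_1}|>C\eta x\big)\le2e^{-x^2},
\qquad1\le x\le\sqrt{V_t}.
\end{equation}
For $0\le k\le k_t=\lceil\log_2(t^2V_t)\rceil$, divide $[t,(1+\delta)t]$ into
$2^k$ equal intervals, and apply \eqref{incr} to each of them with
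$x=\sqrt{y^2+k}$. For large $t$ this is at most $\sqrt{V_t}$. The exceptional
probabilities sum to at most $\sum_k2^{k+1}e^{-y^2-k}\le Ce^{-y^2}$. Any point
$t'$ of the finest grid is joined to $t$ by at most one interval of each level.
Outside the exceptional events we therefore have, for $t\ge t_0(\delta)$,
\[
\sqrt{V_t}\,|\tX_{t'}-\tX_t|\le
C\sum_{k\le k_t}(\delta2^{-k}+t^{-1/3})\sqrt{y^2+k}\le C\delta y .
\]
Also, $\Pb(|\tX_t|>1)\le2e^{-cV_t}\le e^{-y^2}$ by \eqref{bernstein}. Outside
this further event, $|\tX_{t'}|\le2$ on the finest grid, whose mesh is at most
$1/(tV_t)$. By \eqref{interp}, the times between grid points add only $O(1/t)$
to $\Omega_t(\delta)$.
\end{proof}

\emph{Step 1: covariances.} Fix $\tau,\tau'>0$, and let
$F=p_{\tau/\bar m}\,p_{\tau'/\bar m}$ and $F_t(j)=F(j/b_t)$. By
Lemma~\ref{lem:bern} and polarization, the covariance of $X_{\tau t}$ and
$X_{\tau't}$ is $\langle\mu,G(H_{\tau t}H_{\tau't})\rangle$. By
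\eqref{bilinear} and Lemma~\ref{lem:lin}(iii) with $q=2$,
\begin{align}
V_t\operatorname{Cov}(X_{\tau t},X_{\tau't})
&=\frac{w^2}{V_t}\big\langle\mu,G(e^{-2\theta s}F_t(j))\big\rangle+o(1)\notag\\
&=\frac{w^2}{2\theta}\sum_{n\ge0}\Lp(2\theta)^n\,
\frac1{V_t}\sum_j\mu_j(a_n*F_t)(j)+o(1)\notag\\
&=\frac{w^2}{2\theta(1-\Lp(2\theta))}\,\frac1{V_t}\sum_j\mu_jF(j/b_t)+o(1).
\label{cov}
\end{align}
The last line uses Lemma~\ref{lem:av}(ii) and dominated convergence. The errors
are uniform over baselines with a given upper bound. By Lemma~\ref{lem:av}(i),
the limit is $\sigma^2\int F=\sigma^2p_{(\tau+\tau')/\bar m}(0)$.

\smallskip
\emph{Step 2: Gaussian limits.} Let $Y_t$ be a fixed finite linear combination
of variables $\sqrt{V_t}\,\tX_{\tau t}$, and let $1\le y_t=o(\sqrt{V_t})$. For
$z\in\R$, the test function corresponding to $zy_tY_t$ has
$\nn H_\infty=O(y_t/\sqrt{V_t})$ and $\nn H_2^2=O(y_t^2)$. So \eqref{cumulant}
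gives
\begin{equation}\label{mgf}
y_t^{-2}\log\E e^{zy_tY_t}=\frac{z^2}2\Var Y_t+o(1),
\end{equation}
again uniformly over baselines with a given upper bound. Taking $y_t=1$ proves
convergence of the finite-dimensional distributions, and of the first absolute
moment.

A compact subinterval of $(0,\infty)$ is covered by $O(1/\delta)$ intervals of
the form $[\tau,(1+\delta)\tau]$. By Lemma~\ref{lem:chain}, for small $\delta$
and large $t$, the probability that $\sqrt{V_t}\,\tX_{\cdot\,t}$ oscillates by
more than $\eps$ on one of them is at most
$C\delta^{-1}e^{-c\eps^2/\delta^2}$. This tends to $0$ with $\delta$, which
gives tightness and continuity of the limit. Part (i) follows.

For (iii), the test functions are translates of the $h_{\tau t}$, and their
norms are unchanged. Steps 1 and 2 apply with
$F(y)=p_{\tau/\bar m}(y-x)\,p_{\tau'/\bar m}(y-x')$. The rounding of $b_tx$ and
the limit in \eqref{cov} are handled by Lemma~\ref{lem:av}(ii).

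\smallskip
\emph{Step 3: the upper bound in} (ii). Let $y_t=\sqrt{2\log\log t}$. If
$\Var Y_t\to v^2>0$, then \eqref{mgf} and the G\"artner--Ellis theorem
\cite[Theorem 2.3.6]{DZ} give, for $x>0$,
\begin{equation}\label{mdp}
\Pb(\pm Y_t>xvy_t)=(\log t)^{-x^2+o(1)}.
\end{equation}
Take $t_k=(1+\delta)^k$. By \eqref{mdp}, Lemma~\ref{lem:chain} and the
Borel--Cantelli lemma, almost surely for large $k$,
\[
\sqrt{V_{t_k}}\,|\tX_{t_k}|\le(1+\delta)\varsigma y_{t_k},\qquad
\Omega_{t_k}(\delta)\le C_1\delta y_{t_k}.
\]
Since $V_{t_{k+1}}/V_{t_k}\to(1+\delta)^{d/\beta}$, letting $\delta\to0$ gives
$\limsup\sqrt{V_t}\,|\tX_t|/y_t\le\varsigma$.

\smallskip
\emph{Step 4: the lower bound in} (ii). Fix $\eps\in(0,1)$ and let
$\mathcal D=\{x:\eps<|x|\le1/\eps\}$. Write $\sqrt{V_t}\,\tX_t=Y'_t+Y''_t$,
where $Y'_t$ is the centered contribution of the clusters of immigrants
arriving in $b_t\mathcal D$. The two terms correspond to the baselines
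$\mu\one_{b_t\mathcal D}$ and $\mu\one_{(b_t\mathcal D)^c}$, so \eqref{cov} and
\eqref{mgf} apply to both. The function $p^2\one_{\mathcal D}$ is a difference
of two bells in the sense of Appendix~\ref{app:A}. By Lemma~\ref{lem:av}(i),
the two variances tend to
\[
v_1^2=\sigma^2\int_{\mathcal D}p^2,\qquad v_2^2=\sigma^2\int_{\mathcal D^c}p^2 .
\]
Take $t_k=M^k$ with $M^{1/\beta}>\eps^{-2}$. For large $k$ the sets
$b_{t_k}\mathcal D$ are disjoint, so the variables $Y'_{t_k}$ are independent.
By \eqref{mdp} and the two Borel--Cantelli lemmas, almost surely,
$Y'_{t_k}>(1-\eps)v_1y_{t_k}$ infinitely often and
$|Y''_{t_k}|\le2v_2y_{t_k}$ eventually. As $\eps\to0$, we have
$v_1\to\varsigma$ and $v_2\to0$. This proves the statement on the upper limit.
The same argument applies to $-\tX$.

Finally, if $\mu$ is constant, then
$\E X_t=\bar\mu\int_0^te^{-\theta s}\|g_{t-s}\|_1ds=\ell+O(e^{-ct^{1/3}})$ by
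Lemma~\ref{lem:ren}(iii). This justifies centering by $\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:ldp}}

For use in the next subsection, we allow the baseline $\mu=\mu^{(t)}$ to depend
on $t$, provided that
\begin{equation}\label{admissible}
\sup_t\|\mu^{(t)}\|_\infty<\infty,\qquad
\av(\mu^{(t)};0,\varrho b_t)\to\bar\mu\quad\text{for every }\varrho>0 .
\end{equation}
Let $\psi(z)=\log\E e^{zW}$ and $z_c=\sup\{z:\psi(z)<\infty\}$. By
Lemma~\ref{lem:W}, $z_c>0$. Put $z_*=z_c/p(0)\in(0,\infty]$. Then $\Lambda$ is
finite and smooth on $(-\infty,z_*)$. It is infinite on $(z_*,\infty)$, because
the integrand in \eqref{Lambda} is then infinite on a set of positive measure.

\begin{lemma}\label{lem:pressure}
For every $z<z_*$, we have
$\Lambda_t(z):=V_t^{-1}\log\E e^{zV_tX_t}\to\Lambda(z)$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:stab} to $h=zV_th_t$ and
\[
U_t(s,j)=\psi\big(ze^{-\theta s}p(j/b_t)\big).
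\]
The argument of $\psi$ stays in the compact interval between $0$ and
$zp(0)<z_c$. On that interval, $|\psi(y)|\le C|y|$ and
$|(\chi\circ\psi)'(y)|\le C|y|$. In particular, $\nn{U_t}_\infty\le M$ for some
$M$ independent of $t$. By \eqref{psi2}, the error term is
\begin{align*}
\mathcal E_t(s,j)={}&z\big(V_tH_t(s,j)-we^{-\theta s}p(j/b_t)\big)\\
&+\sum_{n\ge1}\sum_ka_n(k)\int_0^\infty\varphi^{*n}(r)
\big[\chi(U_t(s+r,j+k))-\chi(U_t(s+r,j))\big]dr .
\end{align*}
Let $q\in\{1,\infty\}$. The first line has norm $\nn\cdot_q$ of order
$o(V_t^{1/q})$, by Lemma~\ref{lem:lin}(iii). The bracket is bounded by
$Ce^{-2\theta(s+r)}|p((j+k)/b_t)-p(j/b_t)|$. So the norm of the second line is
at most
\[
C\sum_{n\ge1}\Lp(2\theta)^n\sum_ka_n(k)\,
\big\|p((\cdot+k)/b_t)-p(\cdot/b_t)\big\|_q=o(V_t^{1/q}),
\]
by Lemma~\ref{lem:av} and dominated convergence. Hence
$\nn{\mathcal E_t}_\infty\to0$, and Lemma~\ref{lem:stab} applies for large $t$.
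It shows that $u$ is bounded uniformly in $t$ and that
$\nn{u-U_t}_1=o(V_t)$. By \eqref{loglaplace},
\[
\Lambda_t(z)=\frac1{V_t}\sum_j\mu_jF(j/b_t)+o(1),\qquad
F(x)=\int_0^\infty\big(e^{\psi(ze^{-\theta s}p(x))}-1\big)\,ds .
\]
The function $F$ has constant sign, $|F|\le Cp$, and $|F|$ is non-increasing in
$|x|$. Lemma~\ref{lem:av}(i) completes the proof.
\end{proof}

\emph{The rate function.} Write $\Lambda(z)=\int(e^{zv}-1)\,\nu(dv)$, where
$\nu$ is the restriction to $(0,\infty)$ of the image of
$\bar\mu\,ds\,dx\,d\Pb$ under $e^{-\theta s}p(x)W$. The measure $\nu$ has no
atoms and has infinite mass. It charges every interval $(0,L]$, and
$\int v\,\nu(dv)=\bar\mu w/\theta=\ell$. Consequently, $\Lambda(z)\to-\infty$
and $\Lambda(z)=o(|z|)$ as $z\to-\infty$, while $\Lambda(z)/z\to\infty$ as
$z\to+\infty$. So $J$ is finite exactly on $(0,\infty)$. It is convex and lower
semicontinuous, hence it tends to infinity at $0$. Since $\Lambda$ is smooth
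near $0$ with $\Lambda'(0)=\ell$, the function $J$ vanishes only at $\ell$. By
convexity it tends to infinity at $+\infty$.

\smallskip
\emph{Upper bound.} By monotone convergence, the supremum defining $J$ can be
restricted to $z<z_*$. Chernoff's bound and Lemma~\ref{lem:pressure} give the
upper bound for $[y,\infty)$ when $y>\ell$, and for $(-\infty,y]$ when
$y<\ell$. Since $J$ is monotone on each side of $\ell$, the bound for all
closed sets follows.

\smallskip
\emph{Lower bound.} We truncate, as in the proof of Cram\'er's theorem
\cite[Theorem 2.2.3]{DZ}. The non-zero contributions $V_t\mathcal C_{s,j}(h_t)$
of the immigrants form a Poisson process on $(0,\infty)$ whose sum is $V_tX_t$.
Denote its intensity by $V_t\nu_t$, so that
$\Lambda_t(z)=\int(e^{zv}-1)\,\nu_t(dv)$. By convexity and
Lemma~\ref{lem:pressure}, $\Lambda_t'(z)\to\Lambda'(z)$ for all $z\le0$. By the
continuity theorem for Laplace transforms, the finite measures $v\,\nu_t(dv)$
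converge weakly on $[0,\infty)$ to $v\,\nu(dv)$.

Fix $L>0$, and let $V_tX^L_t$ be the sum of the contributions not exceeding
$L$. Since $\nu$ has no atoms, $\nu_t(L,\infty)\to\nu(L,\infty)$ and
\[
V_t^{-1}\log\E e^{zV_tX^L_t}\longrightarrow\int_{(0,L]}(e^{zv}-1)\,\nu(dv)
\qquad\text{for all }z\in\R .
\]
This limit is finite and differentiable on $\R$, so the G\"artner--Ellis
theorem gives a full large deviation principle for $X^L_t$. The event that no
contribution exceeds $L$ is independent of $X^L_t$ and has probability
$e^{-V_t\nu_t(L,\infty)}$. On this event $X_t=X^L_t$. Thus, for $y,\eps>0$,
\[
\liminf_{t\to\infty}\frac{\log\Pb(|X_t-y|<\eps)}{V_t}
\ge-\sup_{z\in\R}\big(zy-\Lambda^{[L]}(z)\big),
\]
where $\Lambda^{[L]}(z)=\int(e^{zv}\one_{\{v\le L\}}-1)\,\nu(dv)$. The function
$zy-\Lambda^{[L]}(z)$ is continuous in $z$ and tends to $-\infty$ as
$|z|\to\infty$. It decreases to $zy-\Lambda(z)$ as $L\to\infty$. For $\eta>0$,
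the sets $\{z:zy-\Lambda^{[L]}(z)\ge J(y)+\eta\}$ are therefore compact and
decreasing, with empty intersection. They are empty for large $L$, so the lower
limit above is at least $-J(y)$. \qed

\subsection{Proof of Theorem~\ref{thm:er}}

The case $\zeta=\infty$ follows from the finite case by monotonicity in $N_t$,
so let $\zeta<\infty$. It suffices to prove the result along each grid
$\delta\mathbb N$. Indeed, for $k\delta\le t\le(k+1)\delta$,
\[
e^{-\theta\delta}X^i_{k\delta}\le X^i_t\le e^{\theta\delta}X^i_{(k+1)\delta},
\qquad N_{k\delta}\le N_t\le N_{(k+1)\delta},
\]
and shifting the sequence of radii by one step does not change $\zeta$.

Let $L_t=t^{8/\beta}$, so that $L_t/b_t\to\infty$. Let $Y^i_t\le X^i_t$ be the
contribution of the clusters of immigrants arriving within distance $L_t$ of
$i$. The average is uniform. So for any choice of sites $i_t$, the baselines
$\mu_{i_t+\cdot}$ satisfy \eqref{admissible}, and so do their restrictions to
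the ball of radius $L_t$. Hence the bounds of Theorem~\ref{thm:ldp} hold for
$X^i_t$ and for $Y^i_t$, uniformly in $i$.

If $y>y_+(\zeta)$, a union bound gives
\[
\Pb\Big(\max_{|i|\le N_t}X^i_t\ge y\Big)\le e^{-(J(y)-\zeta+o(1))V_t},
\]
which is summable along the grid. So $\limsup\max X^i_t\le y_+(\zeta)$. In the
same way, $\liminf\min X^i_t\ge y_-(\zeta)$. This settles the case $\zeta=0$.

Let $\zeta>0$. Choose $n_t=e^{(\zeta+o(1))V_t}$ sites $i_1,\dots,i_{n_t}$ in
the ball of radius $N_t$, at mutual distances larger than $2L_t$. The variables
$Y^{i_k}_t$ are independent. For $y\in(\ell,y_+(\zeta))$, the probability that
none of them exceeds $y$ is at most
\[
\exp\big(-e^{(\zeta-J(y)+o(1))V_t}\big),
\]
which is summable. Since $X\ge Y$, this proves the statement on the maximum.

Now let $y\in(y_-(\zeta),\ell)$ and $E_k=\{Y^{i_k}_t<y\}$. By the same
estimate, almost surely for all large $t$ in the grid, some $E_k$ occurs. Let
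$k^*$ be the first such index. We must control the remainder
$D_k=X^{i_k}_t-Y^{i_k}_t$ at $k=k^*$. By subadditivity of $x\mapsto x^{\beta/2}$,
we have $\sum_j|j|^{\beta/2}a_n(j)\le Cn$. Markov's inequality and
Lemma~\ref{lem:ren}(ii) then give
\[
\E D_k\le C\sup_{s\le t}\sum_{|j|>L_t}g_s(j)
\le CL_t^{-\beta/2}\sup_{s\le t}\sum_nn\,\omega_n(s)\le Ct^{-2}.
\]
Write $D_k=\sum_{l\ne k}D_{k,l}$. Here, for $l\ge1$, $D_{k,l}$ comes from the
immigrants within distance $L_t$ of $i_l$, and $D_{k,0}$ comes from those
outside all these balls. If $l=0$ or $l>k$, then $D_{k,l}$ is independent of
$\{k^*=k\}$. If $1\le l<k$, then by independence of the balls,
\[
\E[D_{k,l};\,k^*=k]=\E[D_{k,l};\,E_l^c]\,\frac{\Pb(k^*=k)}{\Pb(E_l^c)}
\le2\,\E[D_{k,l}]\,\Pb(k^*=k)
\]
for large $t$, because $\sup_l\Pb(E_l)\to0$. Summing over $l$ and $k$ gives
$\E[D_{k^*};\,k^*\text{ exists}]\le Ct^{-2}$. So $D_{k^*}\to0$ almost surely
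along the grid, and $\limsup\min X^i_t\le y$. Letting $y\downarrow y_-(\zeta)$
completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}

Let $I\le1$. Then $\Phi_n\le1$, and $\rho$ is the renewal function of a possibly
terminating renewal process, so it is subadditive. For $t\ge1$ it follows that
$\rho_t\le Ct$ and $M_t:=\int_0^t\rho_s\,ds\ge t\rho_t/4$. Splitting the sum at
$n=\rho_t$ and using \eqref{anorm}, we get
\[
\|R_t\|_\infty\le C\sum_n\Phi_n(t)(1+n)^{-1/2}\le C\sqrt{\rho_t}.
\]
Apply Lemma~\ref{lem:bern} with $\gamma=1$ and $h=\one_{[0,t]\times\{0\}}$, for
which $Gh(s,j)=R_{t-s}(j)$. This gives
\[
\Var Z_t\le\|\mu\|_\infty\,t\,\rho_t^2\,\|R_t\|_\infty,\qquad\text{hence}\qquad
\Var(Z_t/M_t)\le Ct^{-1/2}.
\]
Next,
\[
\frac{\E Z_t}{M_t}=\sum_{n\ge0}(a_n*\mu)_0\,\frac{\int_0^t\Phi_n(s)\,ds}{M_t}.
\]
If $I<1$, then $M_t/t\to1/(1-I)$, and this tends to
$(1-I)\sum_nI^n(a_n*\mu)_0$. If $I=1$, then $t/M_t\to0$, so the weights sum to
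one and each tends to $0$. Moreover, $(a_n*\mu)_0\to\bar\mu$ by \eqref{llt} and
Lemma~\ref{lem:av}(i). Hence $\E Z_t/M_t\to\bar\mu$.

In both cases, $Z_t/M_t$ converges in $\mathbb L^2$, and almost surely along
$t=k^3$. Since $(\log M)'\le4/t$, we have $M_{(k+1)^3}/M_{k^3}\to1$.
Monotonicity of $Z$ then gives almost sure convergence. If $I=1$ and
$m_1<\infty$, the elementary renewal theorem gives $M_t\sim t^2/(2m_1)$. \qed

\appendix
\section{Stable distributions and spatial averages}\label{app:A}

The limit $n(1-\hat a(\xi/b_n))\to D|\xi|^\beta$ is classical. For $\alpha<2$,
it is the convergence of Riemann sums to
$c(\alpha)\int(1-\cos\xi\cdot x)|x|^{-d-\alpha}dx$. For $\alpha\ge2$, the
covariance matrix of $a$ truncated at radius $r$ is scalar by symmetry. It is
asymptotic to a multiple of $\log r$ if $\alpha=2$, and it converges if
$\alpha>2$.

The support of $a$ is not contained in a coset of a proper subgroup of $\Z^d$.
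The local limit theorem of Gnedenko and Rva\v ceva \cite{Rva} therefore applies
and states that $\sup_j|V_na_n(j)-p_1(j/b_n)|\to0$. The function $b$ is
regularly varying with index $1/\beta$. Using Scheff\'e's lemma for $q=1$ and
interpolation, we obtain, for all $q\in[1,\infty]$,
\begin{gather}
\big\|a_n-V_t^{-1}p_\tau(\cdot/b_t)\big\|_q=o(V_t^{1/q-1})
\quad\text{if }t\to\infty\text{ and }n/t\to\tau>0,\label{llt}\\
\|a_n\|_q\le CV_n^{1/q-1}.\label{anorm}
\end{gather}
We also have
\begin{equation}\label{adiff}
\|a_{n+1}-a_n\|_q\le C(1+n)^{-1}V_n^{1/q-1},\qquad q\in\{2,\infty\}.
\end{equation}
Indeed, $\hat a$ is real and $\min\hat a>-1$, so
$(1-\hat a)|\hat a|^k\le C/(1+k)$. Take $k=\lfloor n/2\rfloor$. Parseval's
identity and \eqref{anorm} give the case $q=2$. The case $q=\infty$ follows
from $a_{n+1}-a_n=a_k*(a_{n-k+1}-a_{n-k})$ and the Cauchy--Schwarz inequality.

The density $p_\tau$ is that of a constant multiple of $\sqrt S\,\mathcal N$.
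Here $\mathcal N$ is a standard Gaussian vector, and $S\ge0$ is independent of
$\mathcal N$ with $\E e^{-\lambda S}=e^{-\lambda^{\beta/2}}$. So $p_\tau$ is
positive, smooth, and decreasing in $|x|$. The moments of $S$ and
$|\mathcal N|$ give, for some $c_\tau>0$ and all purely imaginary $z$,
\begin{equation}\label{mellin}
\int_{\R^d}|x|^zp_\tau(x)\,dx=c_\tau^z\,
\frac{\Gamma((d+z)/2)\,\Gamma(1-z/\beta)}{\Gamma(d/2)\,\Gamma(1-z/2)}\ne0 .
\end{equation}

A \emph{bell} is a bounded, integrable, non-negative function on $\R^d$ which
is a non-increasing function of $|x|$.

\begin{lemma}\label{lem:av}
\begin{itemize}
\item[(i)] Let $F$ be a bell. Then $\sum_jF(j/r)\le Cr^d$ for $r\ge1$. If the
baselines $\mu^{(r)}$ are uniformly bounded and
$\av(\mu^{(r)};0,\varrho r)\to\bar\mu$ for each $\varrho>0$, then
\[
r^{-d}\sum_j\mu^{(r)}_jF(j/r)\longrightarrow\bar\mu\int F .
\]
\item[(ii)] Let $F$ be continuous, with $|F|$ bounded by a bell. For
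$q\in[1,\infty]$, uniformly over $k$ in bounded subsets of $\R^d$,
\[
\|F((\cdot+k)/r)-F(\cdot/r)\|_q=o(r^{d/q}).
\]
If $\mu$ has a uniform average, then
$r^{-d}\sum_j\mu_jF(j/r)\to\bar\mu\int F$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $F=\int_0^{F(0)}\one_{\{F>y\}}\,dy$. Each level set is a centered
ball of some radius $\varrho(y)$, and $\int\varrho(y)^ddy<\infty$. The limit
holds for indicators of balls by assumption. Since
$r^{-d}\#\{j:|j|\le r\varrho\}\le C(1+\varrho^d)$, we get the bound and may
apply dominated convergence.

(ii) The function $F$ is uniformly continuous, which gives the case $q=\infty$.
For $q=1$, it also controls the sum over $|j|\le Mr$. By (i), the remaining sum
divided by $r^d$ is small for large $M$. The other values of $q$ follow by
interpolation. By the case $q=1$, replacing $\mu_j$ by $\av(\mu;j,R)$ changes
$r^{-d}\sum_j\mu_jF(j/r)$ by $o(1)$, for each fixed $R$. For large $R$ these
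averages are uniformly close to $\bar\mu$, and the Riemann sums of $F$ converge
to $\int F$.
\end{proof}

\section{Technical lemmas}\label{app:B}

Recall that $\omega_n(t)=e^{-\theta t}\Phi_n(t)$, and let
$\omega(t)=\sum_n\omega_n(t)=e^{-\theta t}\rho_t=\|g_t\|_1$.

\begin{lemma}\label{lem:ren}
\begin{itemize}
\item[(i)] If $\Lp(\theta)\le1$, then $\omega$ is bounded. It tends to $w$ under
{\rm(H1)}, and to $0$ otherwise.
\item[(ii)] Under {\rm(H1)}, for $t>0$,
\[
\omega_n(t)\le e^{-\theta t/2}+\frac{2n\bar m}t,\qquad
\sum_nn\,\omega_n(t)\le C(1+t)^2 .
\]
Moreover, $\sum_{|n\bar m-t|>\delta t}\omega_n(t)\to0$ for each $\delta>0$.
\item[(iii)] Under {\rm(H2)},
$|\omega(t)-w|+\sum_{|n\bar m-t|>t^{2/3}}\omega_n(t)\le Ce^{-ct^{1/3}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f(t)=e^{-\theta t}\varphi(t)$. The function $\omega$ solves the renewal
equation $\omega=e^{-\theta\,\cdot}+f*\omega$. So (i) is the key renewal
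theorem, including its defective and infinite-mean cases. Under (H2), the
density $f$ has an exponential moment. For such a density and an exponentially
decaying forcing term, the convergence in the key renewal theorem is
exponentially fast \cite[Chapter VII, \S2]{Asm}. Thus
$\omega(t)=w+O(e^{-ct})$.

Assume (H1), and let $(T_n)$ be a random walk with $T_0=0$ and step density
$f$. Then
\[
\omega_n(t)=\E\big[e^{-\theta(t-T_n)};\,T_n\le t\big].
\]
The first bound in (ii) follows from $\Pb(T_n>t/2)\le2n\bar m/t$. The number of
$T_n$ in an interval of length one is bounded in $\mathbb L^2$, uniformly over
the interval. This gives
$\sum_nn\,\Pb(T_n\le t)\le\E(\#\{n:T_n\le t\})^2\le C(1+t)^2$. It also shows
that $\sum_ne^{-\theta(t-T_n)}\one_{\{T_n\le t\}}$ is bounded in $\mathbb L^2$.

For $0<y\le t$, let $E$ be the event that $|T_n-n\bar m|\le y/2$ for all
$n\le2t/\bar m+1$. On $E$, the inequality $n\bar m>t+y$ implies $T_n>t$, and
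$n\bar m<t-y$ implies $t-T_n\ge y/2$. By the Cauchy--Schwarz inequality,
\[
\sum_{|n\bar m-t|>y}\omega_n(t)\le(1+t/\bar m)e^{-\theta y/2}+C\,\Pb(E^c)^{1/2}.
\]
For $y=\delta t$ with $\delta\le1$, the strong law gives $\Pb(E^c)\to0$. Under
(H2) and for $y=t^{2/3}$, Chernoff's bound gives
$\Pb(E^c)\le Cte^{-ct^{1/3}}$.
\end{proof}

\begin{lemma}\label{lem:W}
Under {\rm(H1)}, we have $\E W=w$ and $z_c>0$. For $z<z_c$, the function
$\psi(z)=\log\E e^{zW}$ satisfies
\begin{align}
\psi(z)&=\int_0^\infty\varphi(r)\big(e^{\psi(ze^{-\theta r})}-1\big)\,dr,
\label{psi}\\
\psi(z)&=wz+\sum_{n\ge1}\int_0^\infty\varphi^{*n}(r)\,
\chi\big(\psi(ze^{-\theta r})\big)\,dr.\label{psi2}
\end{align}
\end{lemma}

\begin{proof}
Since $\Lp(\theta)=1$, the sequence $W_n$ is a non-negative martingale. Let
$\psi_n(z)=\log\E e^{zW_n}$. Then $\psi_0(z)=wz$ and
\[
\psi_{n+1}(z)=\int_0^\infty\varphi(r)\big(e^{\psi_n(ze^{-\theta r})}-1\big)\,dr .
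\]
Choose $B$ with $B=(B+4w^2)\Lp(2\theta)$, and $z_0>0$ with $Bz_0\le w$ and
$2wz_0\le1$. Since $e^y-1\le y+y^2$ on $[0,1]$, induction gives
$\psi_n(z)\le wz+Bz^2$ on $[0,z_0]$. Therefore $W_n\to W$ in $\mathbb L^1$,
$\E W=w$, and $z_c\ge z_0$.

Decompose $W_n$ along the first generation and pass to the limit in
$\mathbb L^1$. This gives $W=\sum_{r\in\Pi_1}e^{-\theta r}W^{(r)}$, where the
$W^{(r)}$ are independent copies of $W$, independent of $\Pi_1$. The exponential
formula yields \eqref{psi}. The function $\tilde\psi(z)=\psi(z)-wz$ is $O(z^2)$
near $0$, and \eqref{psi} can be written as
\[
\tilde\psi(z)=\int_0^\infty\varphi(r)\,
(\tilde\psi+\chi\circ\psi)(ze^{-\theta r})\,dr .
\]
After $n$ iterations the remainder is $O(\Lp(2\theta)^n)$, which proves
\eqref{psi2}.
\end{proof}

\end{document}
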